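# Spurious Minima of Complex Embeddings on Knowledge Graphs of Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

The ComplEx model completes a knowledge graph by fitting a complex factorization of rank $K$ with the logistic loss. Trouillon et al. (2017) justified it by the low sign-rank of relations, and asked whether the absence of spurious local minima in positive semidefinite matrix completion extends to their factorization. We show that it does not for the logistic loss, even if every triple is observed and a single complex dimension classifies all triples correctly.

Consider $n$ entities and $m\le n$ relations. If the graph is generated by Gaussian embeddings of rank one, then for each fixed $\varepsilon>0$, with probability tending to one as $m\to\infty$, every rank $K\le m^{1/2-\varepsilon}$ has a local minimum that classifies at chance level. In the worst case the range is much larger. For $n\ge m\ge18$ divisible by three and each $K\le nm/864$, we construct a graph realizable at rank one with a local minimum at rank $K$ that is strict up to rescaling and misclassifies a third of the triples. This range is optimal up to a constant factor. All these minima are enclosed by a barrier in the loss and persist under sufficiently small regularization.

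**Keywords:** complex embeddings, tensor factorization, knowledge graph, sign-rank, spurious local minima

## 1. Introduction

A knowledge graph records which relations hold between which entities. With $n$ entities and $m$ relations it is an $m\times n\times n$ tensor of signs. Embedding models predict its entries from a score tensor of low rank.

The ComplEx model of Trouillon et al. (2017) does this with complex embeddings and a Hermitian product. Its theory concerns existence: rank $nm$ represents every score tensor, and rank $2k$ represents the signs of a relation of sign-rank $k$. The second bound supports the small ranks used in practice, since the sign-rank can be far below the rank.

To find a representation, one minimizes a logistic loss that is not convex in the embeddings. Trouillon et al. observed that their results varied little with the initialization. They suggested that the theorems excluding spurious local minima for positive semidefinite matrices (Ge et al., 2016; Bhojanapalli et al., 2016) might extend to symmetric matrices, then to normal matrices and their real parts, and finally to tensors. A weaker hope is that bad minima disappear once the training rank is large enough compared with the rank that the data require.

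In this work we show that, for the logistic loss, no function of the required rank is large enough. The failure occurs for typical data as well as for constructed examples. Table 1 lists the results.

| Data | Rank that suffices | Training ranks with a spurious minimum | Quality of the minimum |
|---|---|---|---|
| `marriedTo`, $n$ even (Corollary 1) | 2 | all $2\le K\le n/4$ | loss at least $(1-\frac2n)\log2$ |
| A graph constructed for each $K$ (Theorem 2) | 1 | any $K\le nm/(96q^2)$ | error rate $\frac12-\frac1{2q}$ |
| A random graph, with probability $1-o(1)$ (Theorem 3) | 1 | all $K\le m^{1/2-\varepsilon}$ | error rate $\frac12+o(1)$ |

*Table 1: Spurious minima of the average logistic loss on fully observed graphs. In every row the infimum of the loss is $0$, and zero embeddings have loss $\log 2$. In the second row $q\ge3$ is odd and $n\ge m\ge6q$ are multiples of $q$. In the third row $n\ge m\to\infty$ and $\varepsilon>0$ is fixed.*

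The two multi-relational results share one idea. The labels of a rank-one model form a square wave in a sum of three phases. Each harmonic of this wave is again a ComplEx tensor of rank one, so a model can spend all its coordinates on higher harmonics. To profit from the fundamental frequency, a coordinate must then change in its relation, subject and object factors together. The gain is of third order in the size of the change, while the cost is of second order.

We begin with one relation and the definitions used throughout (Section 2). We then construct the multi-relational examples and show that their range of ranks has the right order (Section 3). Section 4 treats random graphs. Related work and the limits of the results are discussed in Sections 5 and 6.

## 2. Traps for a Single Symmetric Relation

We first state the learning problem and define the local minima of interest. We then exhibit them for symmetric relations.

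### 2.1 The Learning Problem

Let $Y\in\{-1,1\}^{m\times n\times n}$. All triples $(r,s,o)$ are observed, including those with $s=o$. At rank $K$ the parameters are $\Theta=(E,W)$, with $E\in\mathbb C^{n\times K}$ and $W\in\mathbb C^{m\times K}$. The scores are

$$x_{rso}=\mathrm{Re}\sum_{k=1}^K w_{rk}\,e_{sk}\,\bar e_{ok}.$$

For arrays of the same shape, $\langle A,B\rangle$ is the *average* of the entries of the entrywise product $A\bar B$, and $\|A\|^2=\langle A,A\rangle$. Put $\Phi(x)=\log(2\cosh(x/2))$. The logistic loss is

$$L=\operatorname*{avg}_{r,s,o}\log\left(1+e^{-y_{rso}x_{rso}}\right)=\operatorname*{avg}_{r,s,o}\Phi(x_{rso})-\tfrac12\langle Y,X\rangle. \tag{1}$$

We regard $L$ as a function of either $X$ or $\Theta$. It is strictly convex in $X$, since

$$\Phi'(x)=\tfrac12\tanh(x/2),\qquad \Phi''(x)=\tfrac14\left(1-\tanh^2(x/2)\right).$$

**Definition 1.** The graph $Y$ is *realizable at rank $K$* if some parameters of rank $K$ give $y_{rso}x_{rso}>0$ for all triples.

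In that case $\inf L=0$ at rank $K$ and at every larger rank, because $W$ can be multiplied by an arbitrarily large constant.

Some local minima can be left along a path of constant loss. We require more.

**Definition 2.** A *trap at rank $K$* is a closed set $T$ of parameters of rank $K$ on which $L$ attains a minimum, and such that

$$\inf L<\min_T L<\inf_{\partial T}L.$$

A minimizer on a trap is a local minimum that is not global. Every continuous path from it to a point of smaller loss must first raise the loss by a fixed positive amount. Traps also survive regularization.

**Lemma 1.** *Let $T$ be a trap. Let $\Omega\ge0$ be continuous and tend to infinity with $\Theta$, as the squared Euclidean norm does. For all sufficiently small $\lambda>0$, the function $L+\lambda\Omega$ has a non-global local minimum in the interior of $T$.*

*Proof.* Let $\Theta^*$ minimize $L$ on $T$, and choose $\Theta'$ with $L(\Theta')<L(\Theta^*)$. For small $\lambda$,

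$$(L+\lambda\Omega)(\Theta^*)<\inf_{\partial T}L\qquad\text{and}\qquad(L+\lambda\Omega)(\Theta')<\min_TL.$$

The function $L+\lambda\Omega$ attains a minimum on the closed set $T$. The first inequality places this minimum in the interior, and the second shows that it is not global. ∎

With a squared Euclidean penalty the origin is always a local minimum, since the scores are cubic in $\Theta$. None of our traps has the origin in its interior, so Lemma 1 gives other minima.

### 2.2 The Signs of the Weights as a Barrier

For the rest of this section $m=1$, and we drop the index $r$. The idea of using the signs of weights as a barrier comes from the study of shallow networks (Venturi et al., 2018). The rank-increment step below is standard in low-rank semidefinite optimization (Journée et al., 2010).

**Theorem 1.** *Let $Y$ be a symmetric sign matrix with $y_{ss}=-1$ for all $s$. Then $L$ has a unique minimizer $X^+$ among real symmetric positive semidefinite matrices. If $Y$ is realizable at rank $K$ and $2K-2<\operatorname{rank}X^+$, then*

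$$T=\{\Theta:\mathrm{Re}\,w_k\ge0\text{ for all }k\}$$

*is a trap at rank $K$.*

*Proof.* The diagonal labels give $L(X)\ge\operatorname{tr}(X)/n^2$, so $L$ has compact sublevel sets on the positive semidefinite cone. Hence $X^+$ exists, and it is unique by strict convexity. Likewise $L$ attains a minimum $p(j)>0$ on the positive semidefinite matrices of rank at most $j$.

We claim that $p(j+1)<p(j)$ for $j<\operatorname{rank}X^+$. Otherwise a matrix $X$ attaining $p(j)$ satisfies $\langle\nabla L(X),vv^\top\rangle\ge0$ for every real vector $v$. Scaling $X$ also gives $\langle\nabla L(X),X\rangle=0$. Thus $\langle\nabla L(X),X^+-X\rangle\ge0$. Convexity and uniqueness force $X=X^+$, which contradicts the ranks.

Write the $k$-th column of $E$ as $a_k+ib_k$. The symmetric part of the score matrix is

$$\tfrac12(X+X^\top)=\sum_k\mathrm{Re}(w_k)\,(a_ka_k^\top+b_kb_k^\top).$$

Since $Y$ is symmetric and $L$ is convex, passing to this part does not increase the loss. On $T$ it is positive semidefinite of rank at most $2K$. Every such matrix is a score matrix with all $w_k=1$, so $\min_TL=p(2K)$. On $\partial T$ one summand vanishes, so the loss is at least $p(2K-2)>p(2K)$. Finally, $\inf L=0<p(2K)$. ∎

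### 2.3 The Relation `marriedTo`

Trouillon et al. illustrate low sign-rank by `marriedTo`, in which the entities form $n/2$ couples. Its sign matrix is $Y=2P-J$, where $P$ exchanges spouses and $J$ is the all-ones matrix.

**Corollary 1.** *For even $n$, the relation `marriedTo` is realizable at rank $2$. At every rank $2\le K\le n/4$ it has a trap on which $L\ge(1-2/n)\log2$.*

*Proof.* Give the entities equally spaced angles $\beta_s$, with spouses opposite each other. The embeddings $e_s=(e^{i\beta_s},1)$ and $w=(-1,-\cos(\pi/n))$ realize $Y$.

By uniqueness, $X^+$ is invariant under all permutations that preserve the couples. It is therefore a combination of $I$, $P$ and $J$, and acts as a scalar on each of three spaces:

- the constant vectors;
- the space $V_+$ of vectors with $Pv=v$ and sum zero, of dimension $n/2-1$;
- the space $V_-$ of vectors with $Pv=-v$, of dimension $n/2$.

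Since $\langle Y,J\rangle<0$, Equation (1) gives $L(tJ)\ge L(0)$ for $t\ge0$. For nonzero $v\in V_+$ we have $v^\top Yv>0$, so $L(tvv^\top)<L(0)$ for small $t>0$. Hence $X^+$ is not a multiple of $J$, and its rank is at least $n/2-1$. Theorem 1 applies.

For the loss bound it suffices to consider positive semidefinite $X$. Then

$$n^2L(X)=\sum_{s,o}\Phi(x_{so})+\tfrac12\operatorname{tr}(JX)-\operatorname{tr}(PX),$$

with $\operatorname{tr}(JX)\ge0$ and $\operatorname{tr}X\ge\operatorname{tr}(PX)$. As $\Phi(x)\ge x/2$, the diagonal and spouse entries contribute at least $\operatorname{tr}(PX)$ to the sum. Each of the other $n^2-2n$ entries contributes at least $\log2$. ∎

## 3. Extension to Several Relations

With several relations, one weight can change sign while its coordinate continues to serve the other relations. The barrier of Section 2 is then unavailable. We use harmonics instead, and reach ranks of order $nm$.

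### 3.1 Rescaling and Harmonics

Multiplying a column of $E$ by $t\in\mathbb C\setminus\{0\}$ and the corresponding column of $W$ by $|t|^{-2}$ preserves the scores. We call a composition of such changes a *rescaling*.

**Definition 3.** A local minimum $\Theta$ is *strict up to rescaling* if every sufficiently close point that is not a rescaling of $\Theta$ has larger loss.

Given $E^0$ with entries of modulus one, we remove this freedom by working in the affine space

$$\Sigma=\Big\{(E,W):\ \operatorname*{avg}_s e_{sk}\overline{e^0_{sk}}=1\text{ for all }k\Big\}.$$

**Lemma 2.** *Let $B\subset\Sigma$ be compact, with boundary $\partial B$ relative to $\Sigma$. Suppose that no column of $W$ vanishes on $B$ and that $\inf L<\min_BL<\min_{\partial B}L$. Then the set $T$ of all rescalings of points of $B$ is a trap.*

*Proof.* Put $a_k=\operatorname{avg}_s e_{sk}\overline{e^0_{sk}}$. On the open set where all $a_k\ne0$, rescaling by the numbers $1/a_k$ defines a continuous map $\pi$ onto $\Sigma$. It preserves the loss, and $T=\pi^{-1}(B)$.

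On $T$, the norm of the $k$-th column of $W$ multiplied by $|a_k|^2$ is bounded away from zero. Every limit point of $T$ therefore has all $a_k\neq0$, and so lies in $T$. Thus $T$ is closed. Continuity of $\pi$ gives $\partial T\subset\pi^{-1}(\partial B)$. ∎

If a rank-one model has relation phases $\alpha_r$ and entity phases $\beta_s$, its labels are $\psi(\alpha_r+\beta_s-\beta_o)$, where $\psi(v)=\operatorname{sign}\cos v$. Away from its jumps,

$$\psi(v)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}\cos jv. \tag{2}$$

Averaging over the rotations by multiples of $2\pi/q$ keeps only the frequencies divisible by $q$. For odd $q$ and $\cos qv\ne0$, this gives

$$\frac1q\sum_{j=0}^{q-1}\psi\Big(v+\frac{2\pi j}q\Big)=\frac{(-1)^{(q-1)/2}}{q}\,\psi(qv). \tag{3}$$

### 3.2 Existence of Traps at Ranks of Order $nm$

We will fit the right side of (3) exactly with $K$ frequencies. Since $K$ may be much larger than $n$, the columns of $E$ cannot be taken orthogonal. The next lemma replaces orthogonality. It shows that few phases suffice to make the decomposition locally unique.

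**Lemma 3.** *Let $M,b\ge1$ and $t$ be integers. Let $A$ be the set of integers congruent modulo $M$ to an element of*

$$\{jb,\ jb+1:\ 0\le j<\lceil M/b\rceil\}\ \cup\ \{0,\dots,3b-3\}.$$

*Let $F,G:A\to\mathbb R$ be $M$-periodic, and let $H:\{0,\dots,2b-1\}\to\mathbb R$. If*

$$H(r)+F(s)+G(o)=0\quad\text{whenever } r+s-o=t,$$

*then $F$, $G$ and $H$ are constant.*

*Proof.* Any $b$ consecutive integers contain an $o$ with $o,o+1\in A$. Choose one with $2b-2\le t+o\le3b-3$. For $0\le r\le2b-2$, the integer $s=t+o-r$ lies in $\{0,\dots,3b-3\}\subset A$. The equations for $(r,s,o)$ and $(r+1,s,o+1)$ give

$$H(r+1)-H(r)=G(o)-G(o+1).$$

Hence $H$ is affine. Call its slope $a$.

Let $s<s'$ be consecutive elements of $A$, so that $s'-s\le b$. Choose $o\in A$ with $0\le t+o-s'\le b-1$. Then $t+o-s\le2b-1$, and

$$F(s')-F(s)=H(t+o-s)-H(t+o-s')=a(s'-s).$$

Periodicity of $F$ forces $a=0$, so $F$ and $H$ are constant. For every $o\in A$ there is an $s\in A$ with $0\le t+o-s\le b-1$. Thus $G$ is constant too. ∎

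**Theorem 2.** *Let $q\ge3$ be odd, let $n\ge m\ge6q$ be multiples of $q$, and let $1\le K\le nm/(96q^2)$. There is a fully observed graph with $n$ entities and $m$ relations, realizable at rank one, whose logistic loss has a trap at rank $K$. The minimum on this trap is strict up to rescaling, and misclassifies a fraction $\frac12-\frac1{2q}$ of the triples.*

*Proof.* The integer $b=\lfloor m/(6q)\rfloor$ is at least $m/(12q)$. It therefore satisfies

$$2b\le m/q,\qquad 4K/b+3b\le n/q. \tag{4}$$

**The graph.** Take $A$ from Lemma 3 with $M=2K$. It consists of at most $4K/b+3b$ residue classes. Divide the entities and the relations into groups of size $q$, and give each group an integer base position. By (4), we can arrange that the base positions of the entities run through all the classes of $A$, and those of the relations through $0,\dots,2b-1$. Repetitions are allowed.

The members of a group with base position $p$ receive the positions $p+4Kj$ for $0\le j<q$. Write $p_s$ and $p_r$ for the positions of entities and relations, and put $u=p_r+p_s-p_o$. Define

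$$y_{rso}=\psi\Big(\frac{2\pi(u+1/2)}{4Kq}\Big).$$

The cosine never vanishes at these angles. The graph is therefore realized by the scalars

$$e_s=\exp\frac{2\pi i\,p_s}{4Kq},\qquad w_r=\exp\frac{2\pi i\,(p_r+1/2)}{4Kq}.$$

Let any one of $r,s,o$ range over its group while the other two stay fixed. By (3), the average label is

$$\mu(u)=\frac{(-1)^{(q-1)/2}}{q}\,\psi\Big(\frac{2\pi(u+1/2)}{4K}\Big).$$

**The candidate minimum.** Put $g(u)=2\operatorname{artanh}\mu(u)$ and $\omega=e^{2\pi i/(4K)}$. Index the $K$ coordinates by the odd integers $k$ with $0<k<2K$. The frequencies $\pm k$ are exactly the odd residues modulo $4K$. Consequently,

$$(c_k)\ \longmapsto\ \Big(t\mapsto\mathrm{Re}\sum_kc_k\omega^{kt}\Big) \tag{5}$$

is a real-linear bijection from $\mathbb C^K$ onto the real functions on $\mathbb Z$ that change sign under $t\mapsto t+2K$.

The function $g$ is of this kind. Let $c_k$ be its coefficients. Since $g$ is a nonzero constant on $-K\le t<K$, each $c_k$ is a nonzero multiple of

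$$\sum_{t=-K}^{K-1}\omega^{-kt}=\frac{2\omega^{kK}}{1-\omega^{-k}}\ne0.$$

Define $\Theta^0$ by $e^0_{sk}=\omega^{kp_s}$ and $w^0_{rk}=c_k\omega^{kp_r}$. These embeddings are constant on groups, and their scores are $g(u)$. They predict the majority label of each group, so their error rate is $\frac12-\frac1{2q}$.

**Expansion of the loss.** Write the points of $\Sigma$ as

$$e_{sk}=e^0_{sk}(1+f_{sk}),\qquad w_{rk}=w^0_{rk}(1+h_{rk}),\qquad \operatorname*{avg}_sf_{sk}=0.$$

The change in the scores is

$$D_{rso}=\mathrm{Re}\sum_kc_k\omega^{ku}\big[(1+h_{rk})(1+f_{sk})(1+\bar f_{ok})-1\big].$$

Let $D^{(1)}$ be its part that is linear in $(h,f)$.

The residual $\Phi'(g(u))-y_{rso}/2=(\mu(u)-y_{rso})/2$ sums to zero when any one index ranges over its group. Each linear or quadratic term of $D$ is constant on groups in at least one index, so it is orthogonal to the residual. Also, $\Phi''(g(u))=(1-q^{-2})/4$. Taylor's formula gives

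$$L(\Theta)=L(\Theta^0)+\frac{1-q^{-2}}8\,\|D^{(1)}\|^2+O\big((\|h\|+\|f\|)^3\big). \tag{6}$$

**The quadratic term is positive definite.** Suppose that $D^{(1)}=0$. Let $H_r$, $F_s$ and $G_o$ be the images under (5) of $(c_kh_{rk})$, $(c_kf_{sk})$ and $(c_k\bar f_{ok})$. All three change sign under a shift by $2K$, so

$$H_r(t)+F_s(t)+G_o(t)=0\quad\text{whenever }p_r+p_s-p_o\equiv t\pmod{2K}. \tag{7}$$

Fix $t$. Select one entity for each class of $A$, and one relation for each base position. By Lemma 3, each of $H_r(t)$, $F_s(t)$ and $G_o(t)$ is constant over the selected indices. The gaps of $A$ are at most $b$, so every entity occurs as the subject of an equation (7) whose relation and object are selected. Hence $F_s(t)$ is the same for all entities $s$.

This holds for every $t$. Since (5) is injective and $c_k\ne0$, the number $f_{sk}$ does not depend on $s$. Its average is zero, so $f=0$, and all $F_s$ and $G_o$ vanish.

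For any $r$ and $t$, there is an element $a\in A$ with $0\le t+a-p_r\le b-1$, and $t+a-p_r$ then also lies in $A$. Entities in these two classes give an equation (7), which now reads $H_r(t)=0$. Thus $h=0$.

By (6), $\Theta^0$ is a strict local minimum in $\Sigma$, and hence is strict up to rescaling. Its loss is positive, while $\inf L=0$. Lemma 2, applied to a small closed ball around $\Theta^0$, gives the trap. ∎

The proof uses the sizes only through (4) and divisibility by $q$. Take $q=b=3$, with 18 relations and 40,941 entities, which is about the size of the WN18 benchmark. We obtain an example at each rank up to 10,228. The ranks used by Trouillon et al. on that benchmark were at most 200.

### 3.3 Optimality of the Range

For fixed $q$, the range in Theorem 2 can be enlarged by at most a constant factor.

**Proposition 1.** *If $K>2nm$, no loss that depends only on the scores has a local minimum that is strict up to rescaling.*

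*Proof.* Near any $\Theta$ we find a point with the same scores that is not a rescaling of $\Theta$. Write $E_k$ and $W_k$ for the columns of $E$ and $W$.

Suppose first that $E_l=cE_k$ for some $l\ne k$, possibly with $c=0$. Choose $v\in\mathbb C^m$ that is not a real multiple of $W_l$. For small real $t\neq0$, add $tv$ to $W_l$ and subtract $t|c|^2v$ from $W_k$.

Otherwise the columns of $E$ are pairwise independent. Since $K>2nm$, there is a nonzero $z\in\mathbb C^K$ such that

$$\sum_j\mathrm{Re}(w_{rj})z_j\bar e_{sj}=\sum_j\mathrm{Im}(w_{rj})z_j\bar e_{sj}=0\quad\text{for all }r,s.$$

Choose $l$ with $z_l\ne0$ and any $k\ne l$. For small real $t\neq0$, put $E'=E+tE_kz^\top$. The cross terms vanish, so

$$E'\operatorname{diag}(w_r)E'^*=E\operatorname{diag}(w_r)E^*+t^2d_rE_kE_k^*,\qquad d_r=\sum_jw_{rj}|z_j|^2.$$

As $E'_k=(1+tz_k)E_k$, subtracting $t^2d_r/|1+tz_k|^2$ from each $w_{rk}$ restores the scores. Column $l$ of $E$ has changed direction, so the new point is not a rescaling. ∎

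## 4. Random Knowledge Graphs

The graphs of Theorem 2 have an exact symmetry and depend on $K$. We now draw a single graph at random, with no such symmetry, and find traps at many ranks at once.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Let $n\ge m$, draw independent standard complex Gaussian scalars $w_r$ and $e_s$, and observe all the labels*

$$y_{rso}=\operatorname{sign}\mathrm{Re}(w_re_s\bar e_o).$$

*With probability tending to one as $m\to\infty$, the logistic loss has a trap at every rank $1\le K\le m^{1/2-\varepsilon}$. Every point of these traps has loss $\log2+o(1)$ and error rate $\frac12+o(1)$. All limits are uniform in $n\ge m$ and in $K$.*

The labels depend only on the phases $\alpha_r$ and $\beta_s$, which are independent and uniform. Almost surely no planted score vanishes, so $Y$ is realizable at rank one.

We write $u_{rso}=\alpha_r+\beta_s-\beta_o$. For a function $\varphi$ on the circle, $\varphi(u)$ is the tensor with entries $\varphi(u_{rso})$. Put $\chi_j(v)=e^{ijv}$, and let $\hat\varphi(j)$ be the mean of $\varphi\chi_{-j}$. The Wiener norm $\|\varphi\|_{\mathcal A}=\sum_j|\hat\varphi(j)|$ is submultiplicative.

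The proof first fits $K$ harmonics on the whole circle. It then bounds the effect of sampling the phases, and finally establishes the barrier one coordinate at a time.

### 4.1 Fitting Higher Harmonics

**Lemma 4.** *Let $q\ge8(1+\log K)$ be odd. Put $S=\{q,3q,\dots,(2K-1)q\}$ and $a=4(1+\log K)/q$. There is a real polynomial $g(v)=\sum_{k\in S}c_k\cos kv$ such that:*

1. *$1/k\le|c_k|\le4/k$ for all $k\in S$;*
2. *$\|g\|_{\mathcal A}\le a$ and $\|\tanh^2(g/2)\|_{\mathcal A}\le\tan^2(a/2)$;*
3. *the residual $\rho=\Phi'(g)-\psi/2$ satisfies $\hat\rho(k)=0$ for all $k\in\pm S$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the functions $\cos kv$ with $k\in S$. Put $N(x)=x-2\tanh(x/2)$. Since $g$ and $\psi$ are even, property 3 is equivalent to

$$g=2\Pi\psi+\Pi N(g). \tag{8}$$

By (2), the cosine coefficients of $2\Pi\psi$ are $c_k^0=\pm8/(\pi k)$. Consider the box $|c_k-c_k^0|\le1/k$. Every $g$ in this box satisfies property 1, and hence $\|g\|_{\mathcal A}\le a\le1/2$. The absolute values of the Taylor coefficients of $\tanh$ are those of $\tan$, which gives the rest of property 2.

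The Fourier coefficients of $g'$ have modulus at most $2$, and $(N(g))'=\tanh^2(g/2)\,g'$. The $k$-th cosine coefficient of $N(g)$ therefore has modulus at most $4\tan^2(a/2)/k\le1/k$. Thus the right side of (8) maps the box continuously into itself. Brouwer's theorem gives a fixed point. ∎

### 4.2 Sampling the Phases

Let $\varphi$ be a bounded measurable function on the circle. Averaging the tensor $\varphi(u)-\hat\varphi(0)$ over one of its indices gives a matrix, and averaging over two gives a vector. Let $\nu_1(\varphi)$ be the largest norm of the three matrices, and $\nu_2(\varphi)$ the largest norm of the three vectors. The norms are the normalized ones of Section 2.1.

**Lemma 5.** *If $|\varphi|\le1$, $m\le n$ and $p\ge2$, then*

$$(\mathbb E\,\nu_1^p)^{1/p}\le\frac{C_p}{\sqrt m},\qquad(\mathbb E\,\nu_2^p)^{1/p}\le\frac{C_p}{\sqrt{mn}},$$

*where $C_p$ depends only on $p$.*

*Proof.* Burkholder's square function inequality (Burkholder, 1973) and Minkowski's inequality imply that martingale differences satisfy

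$$\Big\|\sum_j d_j\Big\|_{L^p}\le C_p\Big(\sum_j\|d_j\|_{L^p}^2\Big)^{1/2}. \tag{9}$$

After subtracting the mean, we may assume that $\hat\varphi(0)=0$ and $|\varphi|\le2$. By Jensen's inequality it suffices to bound each entry of the matrices and vectors in $L^p$.

Given the entity phases, an average over $r$ has independent centered terms. Its norm is $O_p(m^{-1/2})$ by (9). Given $\alpha_r$ and $\beta_s$, an average over $o$ also has independent centered terms, except for $o=s$. Its norm is $O_p(n^{-1/2})$, and the same holds for an average over $s$.

An average over $(r,o)$ or $(r,s)$ is an average of $m$ terms, each of norm $O_p(n^{-1/2})$. Given the entity phases these terms are independent and centered. Thus (9) gives $O_p((mn)^{-1/2})$.

For the sum over $(s,o)$, the diagonal contributes $O(n)$. The variables $d_s=\sum_{o<s}\varphi(u_{rso})$ are martingale differences when the entity phases are revealed in order. Each has norm $O_p(\sqrt n)$, so their sum has norm $O_p(n)$. The part with $o>s$ is treated in the same way. Dividing by $n^2$ gives $O_p(1/n)$, which suffices since $m\le n$. ∎

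### 4.3 Proof of Theorem 3

**Scales.** Let $q$ be the least odd integer that is at least $(\log m)^2$. For each $K\le m^{1/2-\varepsilon}$, take $S$, $g$ and $\rho$ from Lemma 4. Then $a=o(1)$. Put

$$\tau=\varepsilon/4,\qquad\eta=m^{\tau-1/2},\qquad\delta=\frac{m^{2\tau}}{\sqrt{mn}},\qquad\kappa=2Kq.$$

Both $K$ and all $1/|c_k|$ are at most $\kappa$. For large $m$ we have $\kappa\le m^{1/2-3\tau}$. Hence

$$\kappa\eta=o(1),\qquad\kappa\sqrt n\,\delta=o(1),\qquad\kappa^2\delta=o(1),\qquad\eta/\sqrt n=o(\delta). \tag{10}$$

Consider, for all these $K$ and all $k,l\in\pm S$, the functions

$$\rho\chi_k,\qquad\chi_{l-k},\qquad\Phi''(g)\chi_{l-k},\qquad\psi\operatorname{sign}g,\qquad\mathbf 1_{\{|g|\le q^{-2}\}}.$$

They are deterministic and bounded by $1$, and there are $O(m^{3/2})$ of them. Apply Lemma 5 with $p=2/\tau$, Markov's inequality and a union bound. With probability $1-O_\varepsilon(m^{-1/2})$, all of them satisfy

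$$\nu_1\le\eta,\qquad\nu_2\le\eta/\sqrt n. \tag{11}$$

We assume (11) and fix $K$. The rest of the proof is deterministic.

**The region.** Index the coordinates by $k\in S$, and take $e^0_{sk}=\chi_k(\beta_s)$. Write the points of $\Sigma$ as

$$e_{sk}=\chi_k(\beta_s)\Big(1+\frac{f_{sk}}{c_k}\Big),\qquad w_{rk}=\chi_k(\alpha_r)(c_k+h_{rk}),\qquad\operatorname*{avg}_sf_{sk}=0.$$

Let $z_k$ be the tensor with entries $h_{rk}+f_{sk}+\bar f_{ok}$. Its three summands are orthogonal, so $\|z_k\|^2=\|h_{\cdot k}\|^2+2\|f_{\cdot k}\|^2$. Define the compact set

$$B=\{\|z_k\|\le\delta\text{ for all }k\in S\}.$$

The scores are $X=g(u)+\sum_{k\in S}D_k$, where

$$D_k=\mathrm{Re}\Big[\chi_k(u)\Big(z_k+\frac{h_{rk}f_{sk}+h_{rk}\bar f_{ok}+f_{sk}\bar f_{ok}}{c_k}+\frac{h_{rk}f_{sk}\bar f_{ok}}{c_k^2}\Big)\Big].$$

Let $A_k=\mathrm{Re}(\chi_k(u)z_k)$ be the linear part of $D_k$. On $B$, every $|h_{rk}|$ and $|f_{sk}|$ is at most $\sqrt n\,\delta$. The norm of a product of functions of different indices is the product of their norms. With (10), these facts give

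$$\max|D_k|=O(\sqrt n\,\delta),\qquad\|D_k-A_k\|=O(\kappa\delta^2)=o(\delta/K). \tag{12}$$

In particular, all scores on $B$ are $o(1)$, so $L=\log2+o(1)$ on $B$. Also $|h_{rk}|<|c_k|$, so no column of $W$ vanishes.

**The residual gives little gain.** The function $\rho\chi_k$ has mean zero. In $\langle\rho(u),D_k\rangle$, average first over the indices on which the perturbations do not depend, and then apply the Cauchy–Schwarz inequality. The linear terms are controlled by $\nu_2$, the quadratic terms by $\nu_1$, and the cubic term by $|\rho|\le1$. We obtain

$$|\langle\rho(u),D_k\rangle|\le\frac{3\eta\delta}{\sqrt n}+3\kappa\eta\delta^2+\kappa^2\delta^3=o(\delta^2). \tag{13}$$

**Different coordinates interact weakly.** Put $z_{-k}=\bar z_k$ and $Z_k=\chi_k(u)z_k$, so that $A_k=(Z_k+Z_{-k})/2$. For $\zeta=1$ or $\zeta=\Phi''(g)$, and for $k,l\in\pm S$, we claim that

$$\big|\langle\zeta(u)Z_l,Z_k\rangle-\hat\zeta(k-l)\langle z_l,z_k\rangle\big|\le9\eta\delta^2. \tag{14}$$

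Indeed, $z_l\bar z_k$ is a sum of nine products. Six involve two different indices and have norm at most $\delta^2$. For these we use $\nu_1(\zeta\chi_{l-k})\le\eta$. The other three involve a single index and have norm at most $\sqrt n\,\delta^2$. For these we use $\nu_2(\zeta\chi_{l-k})\le\eta/\sqrt n$.

Fix $k\in S$, and put $A'=\sum_{l\in S\setminus\{k\}}A_l$ and $D'=\sum_{l\in S\setminus\{k\}}D_l$. By (12), $\|D'-A'\|=o(\delta)$. Taking $\zeta=1$ in (14), and using (12) and $K\eta=o(1)$, gives

$$\|D_k\|^2=\tfrac12\|z_k\|^2+o(\delta^2),\qquad\|A'\|^2+\|D'\|^2=O(K\delta^2). \tag{15}$$

For $\zeta=\Phi''(g)$, Lemma 4 gives $\sum_{j\ne0}|\hat\zeta(j)|\le\frac14\tan^2(a/2)=o(1)$. Summing (14) yields

$$|\langle\zeta(u)A',A_k\rangle|\le\Big(\sum_{j\ne0}|\hat\zeta(j)|+9K\eta\Big)\delta^2=o(\delta^2).$$

By (12) and (15), replacing $A'$ by $D'$ and $A_k$ by $D_k$ changes this inner product by $o(\delta^2)$. Therefore

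$$\langle\Phi''(g(u))D',D_k\rangle=o(\delta^2). \tag{16}$$

**The barrier.** Let $\Theta\in\partial B$, and choose $k$ with $\|z_k\|=\delta$. Let $\Theta'\in B$ be obtained by setting $h_{\cdot k}$ and $f_{\cdot k}$ to zero. Its scores are $X'=g(u)+D'$, and those of $\Theta$ are $X'+D_k$. All these scores are $o(1)$, so $\Phi''\ge1/5$ between them. Thus

$$L(\Theta)-L(\Theta')\ge\big\langle\Phi'(X')-\tfrac12Y,\,D_k\big\rangle+\tfrac1{10}\|D_k\|^2.$$

Since $|\Phi'''|\le1$, we can write

$$\Phi'(X')-\tfrac12Y=\rho(u)+\Phi''(g(u))D'+R,$$

with $|R|\le(D')^2$ entrywise. The first two terms contribute $o(\delta^2)$ by (13) and (16). For the last term, (10), (12) and (15) give

$$|\langle R,D_k\rangle|\le\|D'\|^2\max|D_k|=O(K\sqrt n\,\delta^3)=o(\delta^2).$$

We conclude that

$$L(\Theta)-L(\Theta')\ge\big(\tfrac1{20}-o(1)\big)\delta^2.$$

Hence $\min_{\partial B}L>\min_BL>0=\inf L$ for large $m$. By Lemma 2, the rescalings of $B$ form a trap.

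**The error rate.** Let $\psi_K$ be the sum of the first $K$ terms of (2). The $L^2$ norm of $g$ on the circle is $O(1/q)$, and $|N(g)|\le a^2|g|$. Equation (8) therefore shows that $qg(v)$ is within $o(1)$ in $L^2$ of $2(-1)^{(q-1)/2}\psi_K(qv)$.

The measure of $\{|\psi_K|\le x\}$ tends to zero with $x$, uniformly in $K$. This is because each $\psi_K$ has finitely many zeros, while $\psi_K\to\psi$ in $L^2$ and $|\psi|=1$. It follows that $\{|g|\le q^{-2}\}$ has measure $o(1)$. By (11), only a fraction $o(1)$ of the triples have $|g(u)|\le q^{-2}$.

On $B$ we have $\|X-g(u)\|=O(K\delta)=o(q^{-2})$. Thus $X$ and $g(u)$ have the same sign on all but a fraction $o(1)$ of the triples.

Finally, $\operatorname{sign}g$ has period $2\pi/q$. By (3), the mean of $\psi\operatorname{sign}g$ has modulus at most $1/q$. Another use of (11) gives $\langle Y,\operatorname{sign}X\rangle=o(1)$, so the error rate is $\frac12+o(1)$. ∎

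## 5. Related Work

We first compare with other results on non-convex factorizations, and then with the theory of knowledge graph embeddings.

### 5.1 Landscapes of Low-Rank Factorizations

Ge et al. (2016) and Bhojanapalli et al. (2016) exclude spurious minima for least-squares recovery of low-rank positive semidefinite matrices, under sampling or isometry assumptions. Negative results for matrices exploit the measurements. Yalçın et al. (2021) use special observation patterns, already at rank one. McRae and Zhang (2026) show that raising the search rank can create spurious minima in the matrix LASSO. In our examples every entry is observed with the same weight.

For tensors, Wang et al. (2020) construct bad local minima of overparameterized symmetric least-squares decomposition. They point out that these are not strict and can be left after a move of constant loss, which Definition 2 excludes. They also discuss the vanishing of low-order derivatives at zero components, a familiar feature of tensor objectives on which our third-order gain relies. Furman et al. (2026) give a spurious minimum of a Tucker model whose dimensions equal those of its target.

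Venturi et al. (2018) study *spurious valleys*, which are components of sublevel sets that contain no global minimum. They construct such valleys for shallow networks below a width threshold, with data chosen for the given width. Kazemipour et al. (2020) and Arjevani et al. (2025) analyze local minima of quadratic and polynomial networks, including those caused by the signs of the output weights. Section 2 adapts this mechanism. Theorems 2 and 3 use a different one, which keeps the required rank equal to one while the training rank grows.

### 5.2 Knowledge Graph Embeddings

Trouillon et al. (2017), Wang et al. (2018) and Badreddine et al. (2025) bound the dimension needed to represent scores, rankings or signs. These results concern the existence of good parameters. We know of no earlier publication that gives traps for ComplEx on realizable data.

Representing a function of a sum of group elements by its Fourier series is classical. It underlies the equivalence between ComplEx and holographic embeddings (Hayashi and Shimbo, 2017), and explicit networks for modular addition (Gromov, 2023). We use it to construct bad solutions from the harmonics that taking signs creates.

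## 6. Discussion and Future Work

Our theorems concern the existence of traps. They do not estimate how often stochastic gradient descent enters one from a random initialization, and the barrier proved in Theorem 3 is only polynomially small. They are therefore compatible with the stability reported by Trouillon et al. An explanation of that stability must use the initialization, the dynamics, or properties of the data beyond low sign-rank.

The largest rank at which a random rank-one graph has a trap remains open. Our proof stops near $\sqrt m$, where the weight of the last harmonic becomes comparable with the sampling error in (11). We do not know whether this is a real threshold.

The results also depend on the labels being signs. They say nothing about least-squares recovery of a score tensor of exactly low rank. We have not treated partial observation or negative sampling, and the regularization strength allowed by Lemma 1 depends on the instance.

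## 7. Conclusion

The sign-rank bounds for ComplEx cannot be strengthened to a guarantee that the local minima of its logistic loss are good. Fully observed graphs that need one complex dimension can have spurious minima, strict up to rescaling, at ranks of order $nm$ when $m\le n$. This is the largest possible order, and it matches the order of the rank at which the model represents every tensor. For Gaussian rank-one data, minima that classify at chance level occur with high probability at all ranks up to $m^{1/2-\varepsilon}$.
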